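\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\Dim}{Dim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathsf{N}}

\title{A characterization of the learnability of\\ noisy quantum neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a polynomial, how many examples a quantum neural network (QNN) needs in order to learn. The result covers every circuit architecture, every known gate noise, and general tasks of testing, estimation and risk minimization, with an unrestricted classical optimizer. The sample complexity is governed by a single-shot quantity, an analogue of the statistical query dimension on a logarithmic scale. Our bounds depend on neither the number of parameters nor the size of the concept class. We then settle the effect of noise. First, a noisy architecture learns everything that a noiseless one learns, with polynomial overhead, if and only if it preserves up to a polynomial the information that one shot extracts from each ensemble of states. Second, global depolarization always meets this criterion. In testing and PAC learning, $T$ noiseless shots on $n$ qubits can be replaced by $O(nT^3)$ noisy shots, and the factor $n$ is necessary in general, up to logarithms. Third, if learning parity with noise is hard, then some concept class is learnable in polynomial time by a noiseless QNN and by no QNN with depolarized examples.
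\end{abstract}

\section{Introduction}
A learning model is well understood once its power is captured by a quantity that does not mention algorithms. The VC dimension does this for PAC learning \cite{BEHW}, and the statistical dimension does it for learning from statistical queries (SQ) \cite{Kearns,BFJKMR,Feldman}. Such quantities supply lower bounds, suggest algorithms, and allow different models to be compared.

A quantum neural network \textbf{(QNN)} \cite{FN,Havlicek} feeds one example to a parameterized circuit, measures the result, and lets a classical optimizer choose the parameters for the next shot. Du, Hsieh, Liu, You and Tao \cite{Du} asked what this model can learn, and whether gate noise changes the answer. They argued through differential privacy that depolarization preserves PAC learnability from polynomially many examples, and concluded that it creates no computational separation. They also showed that a weakly noisy QNN can answer quantum statistical queries (QSQ) \cite{AGY}. This gives only a sufficient condition for learning. Quadratic forms, for instance, are easy for a QNN and exponentially hard in the QSQ model \cite{AHS}.

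A full answer faces two \textbf{obstacles}. First, training is adaptive and noise is unheralded. One corrupted shot can misdirect all later ones, and $T$ shots are all clean with probability only $(1-p)^T$. Error mitigation \cite{TBG} repairs a single expectation value cheaply, but its cost multiplies along an adaptive run. Second, the set of possible inputs may be doubly exponentially large, as in property testing. One shot may then reveal a good deal about the input although exponentially many shots reveal nothing useful. Lower bounds for such tasks have relied on high-moment calculations tailored to each problem \cite{BCL,CCHL}.

\textbf{Problem setup.}
An example is a copy of an unknown $n$-qubit state $\rho$. Each setting of the parameters defines a measurement $M$ with outcomes in $\{0,1\}^b$, whose outcome distribution we denote by $M(\rho)$. An \emph{architecture} $\M$ is any nonempty set of such measurements. Gate noise that is known and independent across shots is absorbed into $\M$. A \emph{$T$-shot learner} measures $T$ examples in turn. It picks each $M\in\M$ using its random seed and the earlier outcomes, and finally outputs an answer $a$.

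\begin{definition}[Task]\label{def:task}
A task consists of operators $0\preceq L_a\preceq I$ on $m$ qubits, one per answer $a$, and a set $\mathcal Z$ of instances $z=(\rho_z,\kappa_z,\beta_z)$. The learner receives copies of $\rho_z$. The $m$-qubit state $\kappa_z$ and the baseline $\beta_z\in[0,1]$ only define the loss
\[
\ell(z,a)=\Tr(L_a\kappa_z)-\beta_z .
\]
The sample complexity $\N_\M(\alpha)$ is the least $T\ge1$ for which some $T$-shot learner has expected loss at most $\alpha$ on every instance.
\end{definition}

No relation between $\rho_z$ and $\kappa_z$ is assumed. To test an arbitrary property, let $\kappa_z$ store the correct bit. To estimate a parameter, let it store the rounded value. For PAC or agnostic learning, let $\kappa_z$ be the data distribution, $L_a$ the indicator that hypothesis $a$ errs, and $\beta_z$ the optimal error.

A \emph{prior} $\mu$ is a finitely supported distribution on $\mathcal Z$. Its mean state is $\bar\rho_\mu=\E_\mu\rho_z$. Its \emph{blind loss} $B(\mu)=\inf_a\E_\mu\ell(z,a)$ is the best loss attainable without data. A \emph{test} is a function $f$ from outcomes to $[0,1]$. For a finite set $F$ of tests, put
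\[
\dev_{M,F}(\rho,\sigma)=\max_{f\in F}\,|\langle f,M(\rho)-M(\sigma)\rangle| .
\]

\begin{definition}[QNN dimension]\label{def:dim}
A prior $\mu$ is $d$-flat for $\M$ if
\[
\E_\mu\dev_{M,F}(\rho_z,\bar\rho_\mu)\le 1/d
\quad\text{for every $M\in\M$ and every set $F$ of at most $2^d$ tests.}
\]
The dimension $\Dim_\M(\alpha)$ is the least integer $d\ge1$ such that every $d$-flat prior has $B(\mu)\le\alpha$.
\end{definition}

With one test in place of $2^d$ tests, flatness is the condition behind the SQ and QSQ dimensions.

\textbf{Contributions.}
Our main result is that this dimension characterizes learnability.

\begin{thm}\label{thm:main}
Fix an architecture $\M$, a task, $\alpha\ge0$ and $\varepsilon\in(0,1]$. With $d=\Dim_\M(\alpha)$ and $T=\N_\M(\alpha)$,
\[
\N_\M(\alpha+\varepsilon)\le\frac{49\,n\,d^5}{\varepsilon}
\qquad\text{and}\qquad
\Dim_\M(\alpha+\varepsilon)\le\frac{33\,b\,T^3(nT+m)}{\varepsilon^2}.
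\]
\end{thm}

When $b$ and $m$ are polynomial in $n$, a task is therefore learnable from polynomially many examples exactly when its dimension is polynomial. The dimension involves only single-copy expectation values. So every superpolynomial lower bound against adaptive single-copy learners, under any constraint on their measurements, can be proved by a concentration inequality for single-copy observables.

Our second result identifies the noise that is harmless. Let $\M$ and $\M'$ be sequences of architectures indexed by $n$, with $b$ polynomial in $n$. We say that $\M'$ \emph{simulates} $\M$ if for every polynomial $q$ there is a polynomial $q'$ such that, for all large $n$, all tasks with $m\le q(n)$ and all $\alpha\ge0$,
\[
\N_\M(\alpha)\le q(n)\quad\Longrightarrow\quad \N_{\M'}(\alpha+1/q(n))\le q'(n).
\]
The \emph{single-shot advantage} on a finite ensemble $\mathcal E=\{(\pi_u,\rho_u)\}$ with mean $\sigma$ is
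\[
\adv_\M(\mathcal E)=\sup_{M\in\M}\sum_u\pi_u\TV\big(M(\rho_u),M(\sigma)\big).
\]

\begin{thm}\label{thm:criterion}
$\M'$ simulates $\M$ if and only if for every polynomial $q$ there is a polynomial $q'$ such that, for all large $n$, every ensemble with $\adv_\M(\mathcal E)>1/q(n)$ has $\adv_{\M'}(\mathcal E)>1/q'(n)$.
\end{thm}

The criterion mentions no task, no optimizer and no second shot. It does not require that $\M'$ can reproduce the samples of $\M$.

Our third result concerns the noise model of \cite{Du}. Let $\mathcal N_p(\rho)=(1-p)\rho+pI/2^n$, and let $\M_p$ consist of the measurements $\rho\mapsto M(\mathcal N_p(\rho))$ with $M\in\M$.

\begin{thm}\label{thm:white}
Let $p\in(0,1)$.
\begin{enumerate}
\item[(i)] In the setting of Theorem \ref{thm:main},
\[
\N_{\M_p}(\alpha+\varepsilon)\le\frac{9\,T^2(nT+m)}{(1-p)^2\varepsilon^3}.
\]
\item[(ii)] For fixed $p$, there are an architecture with $b=O(\log n)$ and a binary testing task with $\N_\M(0)=O(\log n)$ and $\N_{\M_p}(1/3)=\Omega(n/\log^2n)$.
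\end{enumerate}
\end{thm}

Part (i) extends the noise tolerance asserted in \cite{Du} to all tasks and all architectures, using only the original circuits. Part (ii) shows that noise can still increase the number of shots exponentially, until that number approaches the number of qubits.

Our last result shows that running time behaves differently, contrary to the conclusion drawn in \cite{Du}.

\begin{thm}\label{thm:lpn}
Fix $p\in(0,1)$, and assume that learning parity with noise (LPN) at rate $p/2$ is hard for quantum circuits. There is a class of polynomial-size Boolean circuits with the following properties under the uniform distribution.
\begin{enumerate}
\item[(i)] A noiseless QNN whose circuits consist of at most two Hadamard gates PAC learns the class from quantum examples in polynomial time.
\item[(ii)] Every polynomial-time quantum learner that measures $\mathcal N_p$-depolarized quantum examples one at a time has, for all large $n$, expected error above $1/10$ on some concept.
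\end{enumerate}
\end{thm}

\subsection{Related work}
The closest results concern either dimensions for learning or the effect of noise.

On dimensions, Feldman \cite{Feldman} characterized the SQ complexity of general search problems, and \cite{AHS,Nietner} did so for QSQ. These models use only coarse averages of the outcomes. Chen, Gong and Ye \cite{CGY} gave a minimax characterization for Pauli shadow tomography under measurement constraints, which is sharper than ours for that task. The decision-estimation coefficient \cite{FKQR} applies to general interactive problems. Its upper and lower bounds differ by an estimation term, such as the logarithm of the number of models, which can be exponential in $n$. To our knowledge, Theorem \ref{thm:main} is the first characterization of adaptive single-copy learning for general tasks whose gap is polynomial in $n$.

On noise, statistical query learners are known to tolerate global depolarization \cite{GL}. Parities remain learnable from noisy quantum examples \cite{CSS}, so the classical LPN separation does not transfer directly. Local noise destroys some advantages of joint measurements and preserves others \cite{CGK,LYD}. Theorem \ref{thm:criterion} belongs to the comparison of statistical experiments \cite{Blackwell,KM,MPST}. It differs from these classical results in allowing an adaptive choice of experiment and polynomial overhead.

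Our proofs adapt several known ideas. The telescoping identity is the performance difference lemma \cite{KL}. The covering argument comes from online learning of quantum states \cite{ACHKN}, and Brand\~ao and Harrow \cite{BHnets} used related nets to optimize adaptive measurements over product states. Conditioning until correlations disappear is the method of the de Finetti theorems in \cite{BHdf,LS}. Entropy potentials and minimax duality are used together in bandit theory \cite{RVR,LSz}. Concepts that hide pseudorandom keys appear in \cite{Blum,SG}.

\section{Preliminary}
We write $D=2^n$, $\langle f,P\rangle=\sum_yf(y)P(y)$, and $\TV$ for total variation distance. Entropies are in nats. We assume $n,m,b\ge1$, polynomial bounds have positive integer coefficients, and a minimum over an empty set is $\infty$. A randomized learner is a finite mixture of deterministic ones.

\textbf{Quantum information.}
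An \emph{effect} is an operator $0\preceq W\preceq I$. A QSQ with tolerance $\tau$ names an effect $W$ and receives $\Tr(W\rho)$ up to an arbitrary error of size at most $\tau$. The quantum example of a Boolean function $c$ under the uniform distribution is the unit vector proportional to $\sum_x\ket{x,c(x)}$.

Depolarizing the $n$ qubits of a circuit at rate $p_0$ after each of $L$ layers equals one application of $\mathcal N_p$ with $p=1-(1-p_0)^L$ \cite{Du}. When a measurement uses ancillas, we still place $\mathcal N_p$ on the example. Noise that also scrambled idle ancillas could simply be detected.

\begin{fact}[Pinsker's inequality, see \cite{Watrous}]\label{fact:pinsker}
For every state $\omega_{YR}$ and effect $W$,
$I(Y;R)\ge2\,|\Tr W(\omega_{YR}-\omega_Y\otimes\omega_R)|^2$.
\end{fact}

\begin{fact}[Talagrand's inequality, see \cite{Ledoux}]\label{fact:tal}
Let $f$ be convex and $K$-Lipschitz in Euclidean norm on $[-1,1]^k$, and let $\xi$ be uniform on $\{\pm1\}^k$. Then $\Pr(|f(\xi)-\E f|>t)\le Ce^{-ct^2/K^2}$ for absolute constants $C,c>0$.
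\end{fact}

\textbf{Cryptography.}
LPN at rate $\eta$ is hard if, for uniform $r\in\{0,1\}^\lambda$, polynomial-size quantum circuits have negligible advantage in distinguishing classical samples $(x,\langle r,x\rangle\oplus e)$ from uniform ones. Here $x$ is uniform and $\Pr(e=1)=\eta$. This assumption gives a pseudorandom generator \cite{BFKL}, and hence a pseudorandom function $G_s:\{0,1\}^{3\lambda}\to\{0,1\}$ with key $s\in\{0,1\}^\lambda$ that is secure against superposition queries \cite{Zhandry}.

\section{The sample complexity of quantum neural networks}\label{sec:sample}
Each inequality of Theorem \ref{thm:main} rests on one lemma.

Consider a deterministic learner. A \emph{history} $h$ is a sequence of outcomes. Let $M_h$ be the measurement chosen after $h$, and let $P_\sigma(h)$ be the probability of reaching $h$ on input $\sigma$. Note that $\sum_{|h|<T}P_\sigma(h)=T$. Let $J(\rho,\kappa)$ be the expectation of $\Tr(L_a\kappa)$ when the learner runs on $\rho$.

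\begin{lem}\label{lem:replace}
Fix a deterministic $T$-shot learner, effects $\{L_a\}$ on $m$ qubits, and $\delta\in(0,1)$. There are sets $F_h$ of tests with $\log_2|F_h|\le2bT(nT+m)/\delta^2$ such that all states $\rho,\sigma,\kappa$ satisfy
\[
|J(\sigma,\kappa)-J(\rho,\kappa)|\le2T\delta+\sum_{|h|<T}P_\sigma(h)\dev_{M_h,F_h}(\rho,\sigma).
\]
\end{lem}

The sets $F_h$ do not depend on $\rho$. To see why this is possible, note that an outcome matters only through the expected loss of the rest of the run. This value depends on $\rho$ in a complicated way, but it is a linear function of the state $\rho^{\otimes T}\otimes\kappa$. That state has $nT+m$ qubits, so all its relevant expectation values have a short approximate description.

For the converse, attach to each instance $z$ a state $\zeta_z$ of a register $R$. This register exists only in the analysis. Let $I_\mu(M)$ be the mutual information $I(Y;R)$ of
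\begin{equation}\label{eq:omega}
\omega_{YR}=\E_{z\sim\mu}\sum_yM(\rho_z)(y)\ket y\!\bra y\otimes\zeta_z .
\end{equation}

\begin{lem}\label{lem:train}
Let $R$ have $s\ge1$ qubits, and let $\alpha\ge0$ and $g,\varepsilon>0$. Suppose that every prior with $B(\mu)>\alpha$ admits $M\in\M$ with $I_\mu(M)\ge g$. Then $\N_\M(\alpha+\varepsilon)\le\lceil2s/(g\varepsilon)\rceil$.
\end{lem}

The learner in Lemma \ref{lem:train} keeps measuring while its posterior has large blind loss. Its progress is tracked by the entropy of $R$, which is at most $s$ however many instances there are. For Theorem \ref{thm:main} we let $R$ hold $12d^3$ further examples. If a posterior is not $d$-flat, these examples suffice to pick out a biased test, so they are correlated with the next shot. The proofs are in Appendices \ref{app:replace}--\ref{app:main}.

The same argument has two further consequences. The first is a converse to the simulation of QSQ in \cite{Du}. Call a set of QSQs \emph{compatible} if they are all tests of one measurement, which draws a member of $\M$ at random and reports its random choices together with the outcome.

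\begin{cor}\label{cor:qsq}
If $\N_\M(\alpha)=T$, then expected loss $\alpha+\varepsilon$ is attained by $T$ rounds of QSQs with tolerance $\varepsilon/(4T)$, where each round consists of at most $2^{32bT^3(nT+m)/\varepsilon^2}$ compatible queries.
\end{cor}

In the other direction, Hoeffding's inequality answers $2^S$ compatible queries with tolerance $\tau$ and failure probability $\eta$ from $O((S+\log(2/\eta))/\tau^2)$ shots. Thus a QNN is polynomially equivalent to a QSQ learner that may ask exponentially many compatible queries per round.

The second consequence turns nonadaptive lower bounds into adaptive ones.

\begin{cor}\label{cor:nonadaptive}
Suppose that a $T$-shot learner distinguishes a fixed state $\sigma$ from every state in a set $\mathcal P$ with error at most $1/3$. Then a learner with the same architecture does so with $O(bnT^7)$ shots, choosing all its measurements in advance.
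\end{cor}

\section{The learnability of quantum neural networks under noise}\label{sec:noise}
Theorem \ref{thm:main} reduces the comparison of two architectures to the comparison of their flat priors. A prior fails to be flat when its instances can be grouped into at most exponentially many cells whose mean states have a noticeable single-shot advantage. This gives one direction of Theorem \ref{thm:criterion}. For the other, we turn an ensemble on which $\M'$ loses information into a testing task. Appendix \ref{app:criterion} gives the proof, together with the following application to noise that acts independently on each qubit.

\begin{cor}\label{cor:local}
Suppose that $\M$ contains the computational basis measurement and is closed under prepending Pauli gates. Obtain $\M'$ by first depolarizing each qubit at rate $p=p(n)$. Then $\M'$ simulates $\M$ if and only if $p=O(\log n/n)$.
\end{cor}

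\begin{remark}
Pairs of states would not suffice in Theorem \ref{thm:criterion}. Two-outcome measurements distinguish every pair optimally. However, one QSQ simulates a two-outcome shot, so they cannot learn quadratic forms from polynomially many examples \cite{AHS}.
\end{remark}

Global depolarization multiplies every deviation by exactly $1-p$. Hence
\[
\Dim_\M(\alpha)\le\Dim_{\M_p}(\alpha)\le\lceil\Dim_\M(\alpha)/(1-p)\rceil,
\]
and Theorem \ref{thm:main} already gives polynomial overhead. Theorem \ref{thm:white}(i) improves the polynomial by applying Lemma \ref{lem:train} with $\zeta_z=\rho_z^{\otimes T}\otimes\kappa_z$. The task in part (ii) requires a chain of shots whose correctness can be checked only at its end. Since noise barely changes the dimension, this task also shows that Theorem \ref{thm:main} must depend polynomially on $n$. See Appendix \ref{app:white}.

For Theorem \ref{thm:lpn}, we split the domain into blocks of geometrically decreasing weight. Each block is masked by a pseudorandom function, whose key can be recovered from linear equations stored in the next block. Without noise, Gaussian elimination recovers the keys. With noise, Lemma \ref{lem:replace} shows that a QNN cannot use the coherence within a masked block, so the equations become classical LPN samples. See Appendix \ref{app:lpn}.

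\begin{remark}
By Theorem \ref{thm:white}, a noisy QNN learns this class from polynomially many examples. It is also learnable in polynomial time if noisy examples may be processed jointly, because they can then be purified \cite{Childs}. The hardness needs noise, single-example shots and bounded time together.
\end{remark}

\section{Conclusion}
We have characterized the sample complexity of QNNs by a single-shot dimension, and derived an exact criterion for noise to preserve learnability. Global depolarization satisfies the criterion, yet it can make efficient learning impossible. Our upper bounds use optimizers of unbounded running time, and Theorem \ref{thm:lpn} shows that efficient ones cannot be expected in general.

Three questions remain. We have not determined the best exponents in Theorems \ref{thm:main} and \ref{thm:white}. Our proof that the factor $n$ is necessary uses a restricted architecture, and it does not cover the architecture of all measurements. Finally, it would be interesting to replace the class in Theorem \ref{thm:lpn} by a natural one, such as quadratic forms.

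\begin{thebibliography}{99}\small
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 1989.
\bibitem{Kearns} M. Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 1998.
\bibitem{BFJKMR} A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{STOC}, 1994.
\bibitem{Feldman} V. Feldman. A general characterization of the statistical query complexity. \emph{COLT}, 2017.
\bibitem{FN} E. Farhi, H. Neven. Classification with quantum neural networks on near term processors. arXiv:1802.06002.
\bibitem{Havlicek} V. Havl\'i\v{c}ek et al. Supervised learning with quantum-enhanced feature spaces. \emph{Nature}, 2019.
\bibitem{Du} Y. Du, M.-H. Hsieh, T. Liu, S. You, D. Tao. On the learnability of quantum neural networks. arXiv:2007.12369.
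\bibitem{AGY} S. Arunachalam, A. Grilo, H. Yuen. Quantum statistical query learning. arXiv:2002.08240.
\bibitem{AHS} S. Arunachalam, V. Havl\'i\v{c}ek, L. Schatzki. On the role of entanglement and statistics in learning. arXiv:2306.03161.
\bibitem{TBG} K. Temme, S. Bravyi, J. Gambetta. Error mitigation for short-depth quantum circuits. \emph{Phys. Rev. Lett.}, 2017.
\bibitem{BCL} S. Bubeck, S. Chen, J. Li. Entanglement is necessary for optimal quantum property testing. \emph{FOCS}, 2020.
\bibitem{CCHL} S. Chen, J. Cotler, H.-Y. Huang, J. Li. Exponential separations between learning with and without quantum memory. \emph{FOCS}, 2021.
\bibitem{Nietner} A. Nietner. Unifying (quantum) statistical and parametrized (quantum) algorithms. arXiv:2310.17716.
\bibitem{CGY} S. Chen, W. Gong, Q. Ye. Optimal tradeoffs for estimating Pauli observables. \emph{FOCS}, 2024.
\bibitem{FKQR} D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487.
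\bibitem{GL} A. Gollakota, D. Liang. On the hardness of PAC-learning stabilizer states with noise. arXiv:2102.05174.
\bibitem{CSS} A. Cross, G. Smith, J. Smolin. Quantum learning robust to noise. arXiv:1407.5088.
\bibitem{CGK} J. Cotler, W. Gong, I. Kannan. Noisy quantum learning theory. arXiv:2512.10929.
\bibitem{LYD} W. Li, Q. Ye, D.-L. Deng. Absence and presence of noise-robust quantum learning advantage. arXiv:2612.11662.
\bibitem{Blackwell} D. Blackwell. Equivalent comparisons of experiments. \emph{Ann. Math. Statist.}, 1953.
\bibitem{KM} J. K\"orner, K. Marton. Comparison of two noisy channels. \emph{Topics in Information Theory}, 1977.
\bibitem{MPST} X. Mu, L. Pomatto, P. Strack, O. Tamuz. From Blackwell dominance in large samples to R\'enyi divergences and back again. \emph{Econometrica}, 2021.
\bibitem{KL} S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
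\bibitem{ACHKN} S. Aaronson, X. Chen, E. Hazan, S. Kale, A. Nayak. Online learning of quantum states. \emph{NeurIPS}, 2018.
\bibitem{BHnets} F. Brand\~ao, A. Harrow. Estimating operator norms using covering nets. arXiv:1509.05065.
\bibitem{BHdf} F. Brand\~ao, A. Harrow. Quantum de Finetti theorems under local measurements with applications. \emph{STOC}, 2013.
\bibitem{LS} K. Li, G. Smith. Quantum de Finetti theorem under fully-one-way adaptive measurements. \emph{Phys. Rev. Lett.}, 2015.
\bibitem{RVR} D. Russo, B. Van Roy. Learning to optimize via information-directed sampling. \emph{Oper. Res.}, 2018.
\bibitem{LSz} T. Lattimore, C. Szepesv\'ari. An information-theoretic approach to minimax regret in partial monitoring. \emph{COLT}, 2019.
\bibitem{Blum} A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. \emph{SIAM J. Comput.}, 1994.
\bibitem{SG} R. Servedio, S. Gortler. Equivalences and separations between quantum and classical learnability. \emph{SIAM J. Comput.}, 2004.
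\bibitem{Watrous} J. Watrous. \emph{The Theory of Quantum Information}. Cambridge University Press, 2018.
\bibitem{Ledoux} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. AMS, 2001.
\bibitem{BFKL} A. Blum, M. Furst, M. Kearns, R. Lipton. Cryptographic primitives based on hard learning problems. \emph{CRYPTO}, 1993.
\bibitem{Zhandry} M. Zhandry. How to construct quantum random functions. \emph{FOCS}, 2012.
\bibitem{Childs} A. Childs, H. Fu, D. Leung, Z. Li, M. Ozols, V. Vyas. Streaming quantum state purification. arXiv:2309.16387.
\end{thebibliography}

\newpage
\appendix

Appendices \ref{app:replace} and \ref{app:train} prove the two lemmas of Section \ref{sec:sample}. Appendix \ref{app:main} deduces Theorem \ref{thm:main} and Corollaries \ref{cor:qsq} and \ref{cor:nonadaptive}. Appendices \ref{app:criterion}, \ref{app:white} and \ref{app:lpn} prove the three theorems on noise.

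\section{Proof of Lemma \ref{lem:replace}}\label{app:replace}
We use the following form of online learning of quantum states \cite{ACHKN}. Its proof is in Subsection \ref{app:cover}.

\begin{lem}\label{lem:cover}
Let $W_1,\dots,W_H$ be effects on $s$ qubits, and let $\delta\in(0,1)$. There is a set $\mathcal V\subset[0,1]^H$ of size at most $(2H+1)^{s\ln2/(2\delta^2)}$ such that every state $\zeta$ has some $v\in\mathcal V$ with $|v(i)-\Tr(W_i\zeta)|\le\delta$ for all $i$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:replace}]
Consider $T$ example registers and one $m$-qubit register, with $s=nT+m$ qubits in total. For a complete history $h$ with answer $a$, put $W_h=I\otimes L_a$. For $|h|=t<T$, let $E^h_y$ be the effects of $M_h$, acting on register $t+1$, and put
\[
W_h=\sum_yE^h_y\,W_{hy}.
\]
By backward induction, $W_h$ is an effect that acts trivially on the first $|h|$ registers.

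Let $V(h)=\Tr[W_h(\rho^{\otimes T}\otimes\kappa)]$, and write $V(h\cdot)$ for the test $y\mapsto V(hy)$. Then
\[
V(h)=\langle V(h\cdot),M_h(\rho)\rangle,\qquad
V(\emptyset)=J(\rho,\kappa),\qquad
\sum_{|h|=T}P_\sigma(h)V(h)=J(\sigma,\kappa).
\]
Telescoping $\sum_{|h|=t}P_\sigma(h)V(h)$ over $t$ gives
\begin{equation}\label{eq:tele}
J(\sigma,\kappa)-J(\rho,\kappa)=\sum_{|h|<T}P_\sigma(h)\,\big\langle V(h\cdot),M_h(\sigma)-M_h(\rho)\big\rangle .
\end{equation}

Apply Lemma \ref{lem:cover} to the effects $W_h$ with $1\le|h|\le T$. There are fewer than $2^{bT+1}$ of them, so
\[
\log_2|\mathcal V|\le(bT+2)\frac{s\ln2}{2\delta^2}\le\frac{2bTs}{\delta^2}.
\]
Put $F_h=\{v(h\cdot):v\in\mathcal V\}$. Given $\rho$ and $\kappa$, choose $v\in\mathcal V$ within $\delta$ of $V$. Replacing $V$ by $v$ changes each inner product in \eqref{eq:tele} by at most $2\delta$. The new inner product is at most $\dev_{M_h,F_h}(\rho,\sigma)$ in absolute value. The weights $P_\sigma(h)$ sum to $T$, which completes the proof.
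\end{proof}

\subsection{Proof of Lemma \ref{lem:cover}}\label{app:cover}
\begin{proof}
Start from $A=0$ and put $\tau=e^A/\Tr e^A$. While some $X\in\{\pm W_i\}$ has $\Tr X(\zeta-\tau)>\delta$, replace $A$ by $A+4\delta X$. The spectrum of $X$ lies in an interval of length one. The Golden--Thompson inequality and Hoeffding's lemma therefore give
\[
\ln\frac{\Tr e^{A+4\delta X}}{\Tr e^A}\le\ln\Tr(\tau e^{4\delta X})\le4\delta\Tr(\tau X)+2\delta^2 .
\]
Hence each update lowers the relative entropy $\Tr\zeta(\ln\zeta-A)+\ln\Tr e^A$ by at least $4\delta^2-2\delta^2=2\delta^2$. This quantity is nonnegative and starts at no more than $s\ln2$. So there are at most $s\ln2/(2\delta^2)$ updates. Let $\mathcal V$ consist of the vectors $(\Tr W_i\tau)_i$ produced by all update sequences of at most this length.
\end{proof}

\section{Proof of Lemma \ref{lem:train}}\label{app:train}
\begin{proof}
Put $N=\lceil2s/(g\varepsilon)\rceil$. We first construct a learner for a known prior, and then remove the prior.

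\emph{A known prior.} The learner maintains the posterior $\mu$. While $B(\mu)>\alpha$ and fewer than $N$ shots have been used, it applies a measurement with $I_\mu(M)\ge g$ and updates $\mu$ by Bayes' rule. It then outputs an answer whose posterior loss is within $\varepsilon/10$ of $B(\mu)$. On histories of probability zero it acts arbitrarily.

Let $\Phi(\mu)$ be the von Neumann entropy of $\E_\mu\zeta_z$, so that $0\le\Phi\le s\ln2$. If $\mu_y$ is the posterior after outcome $y$, then \eqref{eq:omega} gives
\[
I_\mu(M)=\Phi(\mu)-\E_y\Phi(\mu_y).
\]
Each shot thus lowers $\Phi$ by at least $g$ in conditional expectation, and the expected number of shots is at most $s\ln2/g$. By Markov's inequality, the learner ends with $B(\mu)>\alpha$ with probability at most $\varepsilon\ln2/2<0.4\varepsilon$. Since $B\le1$, its loss averaged over the prior is at most $\alpha+\varepsilon/2$.

\emph{The worst case.} Instances lie in a bounded subset of a finite-dimensional space. So there is a finite $\mathcal Z_0\subseteq\mathcal Z$ such that every $z$ has some $z'\in\mathcal Z_0$ with
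\[
N\|\rho_z-\rho_{z'}\|_1+\|\kappa_z-\kappa_{z'}\|_1+|\beta_z-\beta_{z'}|\le\varepsilon/4 .
\]
The expected losses of any $N$-shot learner on $z$ and $z'$ differ by at most $\varepsilon/4$.

The loss vectors of $N$-shot learners form a convex subset of $\mathbb R^{\mathcal Z_0}$. Suppose that it misses the open orthant where all coordinates are below $\alpha+3\varepsilon/4$. A separating hyperplane then has a nonnegative normal vector. After normalization, this is a prior on which every learner has average loss at least $\alpha+3\varepsilon/4$, contradicting the first part. Hence one learner has loss below $\alpha+3\varepsilon/4$ on all of $\mathcal Z_0$, and at most $\alpha+\varepsilon$ on all of $\mathcal Z$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
Each inequality is trivial if its right side is infinite.

\emph{The bound on the sample complexity.} Put $L=12d^3$ and $\zeta_z=\rho_z^{\otimes L}$. Let $\mu$ be a prior with $B(\mu)>\alpha$ and mean state $\sigma$. It is not $d$-flat, so there are $M\in\M$ and $F$ with $|F|\le2^d$ and $\E_\mu\dev_{M,F}(\rho_z,\sigma)>1/d$.

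Measure the $L$ copies in $R$ with $M$, and let $\hat P$ be the empirical distribution of the outcomes. Let $\hat f$ maximize $\langle f,\hat P-M(\sigma)\rangle$ over $F^\pm=F\cup\{1-f:f\in F\}$. Put $\Delta=\max_{f\in F}|\langle f,\hat P-M(\rho_z)\rangle|$. The choice of $\hat f$ gives
\[
\langle\hat f,M(\rho_z)-M(\sigma)\rangle\ge\dev_{M,F}(\rho_z,\sigma)-2\Delta .
\]
By Hoeffding's maximal inequality, $\E\Delta\le\sqrt{\ln(2|F|)/(2L)}\le1/(4d)$. The left side above therefore has expectation at least $1/(2d)$.

Now consider the effect on $YR$ that computes $\hat f$ from $R$ and accepts with probability $\hat f(Y)$. Its acceptance probability is $\E\langle\hat f,M(\rho_z)\rangle$ on $\omega_{YR}$ and $\E\langle\hat f,M(\sigma)\rangle$ on $\omega_Y\otimes\omega_R$. Fact \ref{fact:pinsker} gives $I_\mu(M)\ge1/(2d^2)$. Lemma \ref{lem:train} with $s=12nd^3$ then yields
\[
\N_\M(\alpha+\varepsilon)\le\lceil48nd^5/\varepsilon\rceil\le49nd^5/\varepsilon .
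\]

\emph{The bound on the dimension.} Put $\delta=\varepsilon/(4T)$ and $d'=\lceil32bT^3(nT+m)/\varepsilon^2\rceil$. Let $\mu$ be $d'$-flat with mean state $\sigma$. Take a $T$-shot learner with loss at most $\alpha$. For each value of its seed, the sets of Lemma \ref{lem:replace} have size at most $2^{d'}$. Neither they nor the weights $P_\sigma(h)$ depend on $z$. Averaging the lemma over $z$ gives
\[
\E_\mu J(\sigma,\kappa_z)\le\E_\mu J(\rho_z,\kappa_z)+2T\delta+T/d'\le\E_\mu J(\rho_z,\kappa_z)+\varepsilon .
\]
The answer produced on $\sigma$ is independent of $z$, so
\begin{equation}\label{eq:blind}
B(\mu)\le\E_\mu[J(\sigma,\kappa_z)-\beta_z].
\end{equation}
Averaging over the seed gives $B(\mu)\le\alpha+\varepsilon$. Hence $\Dim_\M(\alpha+\varepsilon)\le d'$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:qsq}}
\begin{proof}
Draw the learner's seed, and take $V$ and $\mathcal V$ from Appendix \ref{app:replace} with $\delta=\varepsilon/(4T)$. We maintain a distribution $Q_t$ on histories of length $t$, starting from the empty history. Let $\bar M_t$ be the measurement that draws $h\sim Q_t$, applies $M_h$, and reports $hy$.

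Query $\langle v,\bar M_t(\rho)\rangle$ with tolerance $\delta$ for all $v\in\mathcal V$. Choose any state $\sigma_t$ that agrees with all the answers to within $\delta$. One exists, since $\rho$ does. Put $Q_{t+1}=\bar M_t(\sigma_t)$. As $V$ is within $\delta$ of a member of $\mathcal V$,
\[
|\E_{Q_{t+1}}V-\E_{Q_t}V|=|\langle V,\bar M_t(\sigma_t)-\bar M_t(\rho)\rangle|\le2\delta+2\delta .
\]
Output the answer at a history drawn from $Q_T$. The expected loss changes by at most $4T\delta=\varepsilon$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:nonadaptive}}
\begin{proof}
Let $J$ be the probability that the learner answers ``not $\sigma$''. For every prior on $\mathcal P$, some seed gives an average gap of at least $1/3$ between its values on $\rho$ and on $\sigma$. Lemma \ref{lem:replace} with $\delta=1/(12T)$ then gives a pair $(M,F)$ with $\log_2|F|\le S=O(bnT^4)$ and $\E_\rho\dev_{M,F}(\rho,\sigma)\ge1/(6T)$.

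Apply the separation argument of Appendix \ref{app:train} to a finite $1/(100T)$-net of $\mathcal P$ in trace norm. It gives one finitely supported distribution on such pairs whose expected deviation exceeds $1/(7T)$ at each point of the net. The expected deviation is then at least $1/(8T)$ for every $\rho\in\mathcal P$. So a random pair has deviation at least $1/(16T)$ with probability at least $1/(16T)$.

Draw $64T$ pairs. Except with probability $e^{-4}$, one of them has such a deviation. Measure $O(T^2S)$ examples for each pair, so that with probability $0.9$ all tests are estimated to within $1/(40T)$. Answer ``not $\sigma$'' if some estimate differs from its value on $\sigma$ by more than $1/(32T)$. This uses $O(T^3S)=O(bnT^7)$ shots.
\end{proof}

\section{Proof of Theorem \ref{thm:criterion}}\label{app:criterion}
\begin{proof}
\emph{The criterion is sufficient.} Suppose that $m$ and $\N_\M(\alpha)$ are at most $q(n)$, and put $\varepsilon=1/(2q(n))$. By Theorem \ref{thm:main}, there is a polynomial $d=d(n)$, independent of the task, such that no prior with $B(\mu)>\alpha+\varepsilon$ is $d$-flat for $\M$.

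Take such a prior, with mean state $\sigma$, and a pair $(M,F)$ that violates flatness. Group the instances according to which $f\in F^\pm$ maximizes $\langle f,M(\rho_z)-M(\sigma)\rangle$. Let $\pi_f$ and $\rho_f$ be the weight and the mean state of group $f$. This ensemble has at most $2^{d+1}$ members, and
\[
\sum_f\pi_f\TV(M(\rho_f),M(\sigma))\ge\sum_f\pi_f\langle f,M(\rho_f)-M(\sigma)\rangle=\E_\mu\dev_{M,F}(\rho_z,\sigma)>1/d .
\]
By the criterion, some $M'\in\M'$ has advantage above $1/d_1$ on it, for a fixed polynomial $d_1$.

Let $F'$ contain, for each group, the test that attains $\TV(M'(\rho_f),M'(\sigma))$. Using that test for the instances of the group shows that $\E_\mu\dev_{M',F'}(\rho_z,\sigma)>1/d_1$. Hence $\mu$ is not $d_2$-flat for $\M'$, where $d_2=\max\{d+1,d_1\}$. Thus $\Dim_{\M'}(\alpha+\varepsilon)\le d_2$, and Theorem \ref{thm:main} bounds $\N_{\M'}(\alpha+2\varepsilon)$ by a polynomial.

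\emph{The criterion is necessary.} Let $\mathcal E$ have mean $\sigma$, and let $M\in\M$ have advantage above $1/q$ on it, where $q=q(n)$. Put $\eta=\adv_{\M'}(\mathcal E)$. The members with $\TV(M(\rho_u),M(\sigma))\ge1/(2q)$ have total weight at least $1/(2q)$. Let $\pi'$ be $\pi$ conditioned on them. Every $M'\in\M'$ then satisfies $\E_{\pi'}\TV(M'(\rho_u),M'(\sigma))\le2q\eta$.

We next reduce the number of members. For each $u$, the function $\tau\mapsto|\Tr\tau(\rho_u-\sigma)|$ on density matrices takes values in $[0,1]$ and is $1$-Lipschitz in trace norm. Density matrices have a $1/(4D^2)$-net of size at most $(9D^2)^{D^2}$. By Hoeffding's inequality and a union bound, there are $K=O(nD^6)$ samples $u_1,\dots,u_K$ from $\pi'$ with
\[
\frac1K\sum_i|\Tr\tau(\rho_{u_i}-\sigma)|\le\E_{\pi'}|\Tr\tau(\rho_u-\sigma)|+D^{-2}\qquad\text{for all }\tau .
\]
The effects of any measurement are nonnegative multiples of density matrices, with multipliers that sum to $D$. Therefore
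\begin{equation}\label{eq:sub}
\frac1K\sum_i\TV(M'(\rho_{u_i}),M'(\sigma))\le2q\eta+1/D\qquad\text{for all }M'\in\M'.
\end{equation}

Consider the task of distinguishing $\sigma$ from $\{\rho_{u_1},\dots,\rho_{u_K}\}$. Each $\rho_{u_i}$ has an event whose probability under $M$ differs from its probability on $\sigma$ by at least $1/(2q)$. Estimating all $K$ probabilities to within $1/(5q)$ solves the task with error $1/10$, using $O(q^2\log K)=O(nq^2)$ shots of $M$.

Since $\M'$ simulates $\M$, it solves the task with error $1/3$ in $N'$ shots, for a polynomial $N'$ that does not depend on $\mathcal E$. Its acceptance probabilities on $\sigma$ and on each $\rho_{u_i}$ differ by at least $1/3$. Each inner product in \eqref{eq:tele} is bounded by the corresponding total variation distance. Averaging over $i$ and the seed, and using \eqref{eq:sub}, gives
\[
1/3\le N'(2q\eta+1/D).
\]
For large $n$ this implies $\eta>1/(12qN')$.
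\end{proof}

\subsection{Proof of Corollary \ref{cor:local}}
\begin{proof}
Let $\mathcal D_p$ be single-qubit depolarization. For $p<1$ its inverse is $(\mathrm{id}-p\mathcal D_1)/(1-p)$, and $\mathcal D_1$ is the average of the four Pauli conjugations. So every operator $X$ satisfies
\[
X=\sum_Pc_P\,P\,\mathcal D_p^{\otimes n}(X)\,P,\qquad\sum_P|c_P|\le\Big(\frac{1+p}{1-p}\Big)^n,
\]
with fixed coefficients $c_P$. The triangle inequality gives $\adv_\M\le\big(\frac{1+p}{1-p}\big)^n\adv_{\M'}$. The factor is polynomial when $p=O(\log n/n)$.

Conversely, the uniform ensemble on the two states $(I\pm Z^{\otimes n})/D$ has $\adv_\M=1/2$ and $\adv_{\M'}\le(1-p)^n/2$. The criterion forces $(1-p)^n$ to be at least an inverse polynomial, so $p=O(\log n/n)$.
\end{proof}

\section{Proof of Theorem \ref{thm:white}}\label{app:white}
\subsection{The upper bound}
\begin{proof}[Proof of part (i)]
Put $\zeta_z=\rho_z^{\otimes T}\otimes\kappa_z$. Let $\mu$ be a prior with $B(\mu)>\alpha+\varepsilon/2$ and mean state $\sigma$. Take a noiseless $T$-shot learner with loss at most $\alpha$. By \eqref{eq:blind}, some seed has $\E_\mu[J(\sigma,\kappa_z)-J(\rho_z,\kappa_z)]>\varepsilon/2$. By \eqref{eq:tele}, some history $h$ then has
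\[
\E_\mu\sum_y\big(M_h(\sigma)(y)-M_h(\rho_z)(y)\big)\Tr(W_{hy}\zeta_z)>\frac{\varepsilon}{2T}.
\]
Replacing $M_h$ by its noisy version $\tilde M\in\M_p$ multiplies the left side by $1-p$. The result equals $\Tr W(\omega_Y\otimes\omega_R-\omega_{YR})$, where $\omega$ is the state \eqref{eq:omega} for $\tilde M$ and $W=\sum_y\ket y\!\bra y\otimes W_{hy}$ is an effect. By Fact \ref{fact:pinsker},
\[
I_\mu(\tilde M)\ge\frac{(1-p)^2\varepsilon^2}{2T^2}.
\]
Apply Lemma \ref{lem:train} to $\M_p$ with $s=nT+m$, and with $\alpha+\varepsilon/2$ and $\varepsilon/2$ in place of $\alpha$ and $\varepsilon$. It gives a learner with $\lceil8T^2(nT+m)/((1-p)^2\varepsilon^3)\rceil$ shots.
\end{proof}

\subsection{The lower bound}
\begin{proof}[Proof of part (ii)]
For an integer $N$, put $w=\lceil\log_2(40N^2)\rceil$ and $r=\lceil\ln(20N)/p\rceil$. Choose the largest $N$ with $1+rNw\le n$, so that $N=\Omega(n/\log^2n)$.

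An instance is a computational basis state. It stores a bit $U$ and the coefficients of polynomials $g_1,\dots,g_r$ of degree less than $N$ over $\mathbb F_{2^w}$. Put $g_0=0$. The task is to output $U$. The architecture has two kinds of measurements, both with $2w$-bit outcomes.
\begin{itemize}
\item The \emph{link} $(t,u)$, for $1\le t\le r$, draws a uniform $v\in\mathbb F_{2^w}$ and returns $(v,\,g_{t-1}(u)+g_t(v))$.
\item The \emph{lock} $(u,k)$ returns $U0^{2w-1}$ if $k=g_r(u)$, and $0^{2w}$ otherwise.
\end{itemize}
Without noise, start from $v_0=0$ and apply the links $(t,v_{t-1})$ in order, obtaining $v_1,\dots,v_r$. The second components sum to $g_r(v_r)$, so one lock reveals $U$. This takes $r+1=O(\log n)$ shots.

With noise, each shot is independently \emph{clean} with probability $1-p$. Otherwise it measures $I/D$, in which case a link returns a uniform string. Draw the instance uniformly and run any $N$-shot learner. Call a lock shot with $k=g_r(u)$ a \emph{hit}.

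Consider the modified run in which clean locks always return $0^{2w}$. It agrees with the real run until the first hit, and its output is independent of $U$. It suffices to show that the modified run has a hit with probability at most $1/10$, since the real error is then at least $1/2-1/10>1/3$. The run and the checks for hits evaluate each $g_t$ at no more than $N$ points. By $N$-wise independence, we may treat the $g_t$ as uniformly random functions.

Form a graph with vertices $(t,u)$ for $1\le t\le r$, and one root that represents all $(0,u)$. A link shot adds an edge from $(t-1,u)$ to $(t,v)$, labelled by its second component. Call it a \emph{collision} if $(t,v)$ already lies on an edge. Some collision occurs with probability at most $N^2/2^w\le1/40$.

Before the first collision the graph is a forest. Each new label is uniform given the past, whether or not the shot is clean, because $g_t(v)$ has not yet influenced the transcript. Hence, given a collision-free transcript, the edges are clean independently with probability $1-p$. Given also the set of clean edges, the functions $g_t$ are uniform subject to one equation per clean edge. So $g_r(u)$ is uniform unless a clean path joins $(r,u)$ to the root.

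The forest contains at most one path from $(r,u)$ to the root, and that path has at least $r$ edges. Each shot before the first collision is thus a hit with probability at most $(1-p)^r+2^{-w}$. The probability of any hit is at most
\[
\frac1{40}+N\Big(\frac1{20N}+\frac1{40N^2}\Big)\le\frac1{10}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:lpn}}\label{app:lpn}
An input is a pair $(u,e)$, where $u=(w,x,x')\in(\{0,1\}^\lambda)^3$ and $e\in\{0,1\}$. For $1\le j\le\lambda$, \emph{block} $j$ consists of those $u$ for which the first $1$ of $w$ is at position $j$. It has probability $2^{-j}$. A concept is specified by keys $s_1,r_1,\dots,s_\lambda,r_\lambda\in\{0,1\}^\lambda$. Put $s_0=0$, and for $u$ in block $j$ define
\[
G(u)=G_{s_j}(u),\qquad g(u)=\langle r_j,x\rangle\oplus\langle s_{j-1},x'\rangle .
\]
Set $G(u)=g(u)=0$ when $w=0$. The concept is $c(u,e)=G(u)\oplus e\,g(u)$.

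Its quantum example has $n=3\lambda+2$ qubits. Hadamard gates on $e$ and on the label turn the example into
\begin{equation}\label{eq:phi}
\ket\phi=\gamma\sum_u\Big(\ket{u,0,0}+(-1)^{G(u)}\ket{u,g(u),1}\Big),\qquad\gamma=\sqrt{2/D}.
\end{equation}

\subsection{The noiseless learner}
\begin{proof}[Proof of part (i)]
Let $\varepsilon$ be the target error and $\eta$ the failure probability. Put $j_0=\lceil\log_2(1/\varepsilon)\rceil$.

Suppose that $j_0<\lambda$. With probability $2^{-j-1}$, measuring \eqref{eq:phi} yields a uniformly random linear equation in $(r_j,s_{j-1})$. After $O((\lambda+\log(1/\eta))/\varepsilon)$ shots, Gaussian elimination recovers these keys for all $j\le j_0+1$ with probability $1-\eta$. They determine $c$ on blocks $1,\dots,j_0$, whose total probability is at least $1-\varepsilon$.

If $j_0\ge\lambda$, the domain has at most $16/\varepsilon^3$ points. Computational basis measurements of the original example then reveal the whole truth table in polynomial time.
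\end{proof}

\subsection{Hardness under noise}
\begin{proof}[Proof of part (ii)]
The learner keeps only classical data between examples, and outputs a polynomial-size circuit $a$. It is therefore a $T$-shot learner with $T$ and $b$ polynomial in $\lambda$. Since $\mathcal N_p$ commutes with unitaries, we may give it copies of $\mathcal N_p(\ket\phi\!\bra\phi)$.

Draw all keys uniformly. After the run, draw $u^*$ uniformly from block $1$, and accept if $a(u^*,0)=G(u^*)$. The points $(u^*,0)$ make up a quarter of the domain. A learner with expected error at most $1/10$ is thus accepted with probability at least $3/5$. We show that the acceptance probability exceeds $1/2$ by only a negligible amount.

Let $\Pi_j$ project onto the span of the vectors $\ket{u,e,1}$ with $u$ in block $j$ and $e\in\{0,1\}$. Define
\[
\ket{\phi_j}=\Big(I-\sum_{i>j}\Pi_i\Big)\ket\phi,\qquad
\tau_j=\ket{\phi_j}\!\bra{\phi_j}+\sum_{i>j}\Pi_i/D .
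\]
Each $\tau_j$ is a state, because $\|\Pi_i\ket\phi\|^2=\Tr\Pi_i/D$. Also $\tau_\lambda=\ket\phi\!\bra\phi$. The state $\tau_j$ depends only on keys of index at most $j$, and it depends on $s_j$ only through $G_{s_j}$. To prepare it, prepare \eqref{eq:phi} with $G=g=0$ on the blocks above $j$, and measure the projector $\sum_{i>j}\Pi_i$. If this outcome occurs, measure $u$ and replace $e$ by a uniform bit.

For $j=\lambda,\dots,2$, we replace the input $\mathcal N_p(\tau_j)$ by $\mathcal N_p(\tau_{j-1})$ in three steps.

\emph{Step 1: random signs.} Replace the signs $(-1)^{G_{s_j}(u)}$ on block $j$ by independent uniform signs $\xi_u$, shared by all copies. The whole experiment can be run efficiently with superposition queries to $G_{s_j}$. By pseudorandomness, the acceptance probability changes negligibly.

\emph{Step 2: removing coherence.} Fix the remaining keys, and replace every copy of $\tau_j(\xi)$ by the mean
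\[
\bar\tau=\ket{\phi_{j-1}}\!\bra{\phi_{j-1}}+\gamma^2\sum_{u\text{ in block }j}\ket{u,g(u),1}\!\bra{u,g(u),1}+\sum_{i>j}\Pi_i/D .
\]
For an effect $W$, the function $\xi\mapsto\bra{\phi_j(\xi)}W\ket{\phi_j(\xi)}$ is convex. It is $2\gamma$-Lipschitz on the solid cube, where $\|\phi_j(\xi)\|\le1$. Fact \ref{fact:tal} and a union bound give, for every $M$ and $F$,
\[
\E_\xi\dev_{M,F}\big(\mathcal N_p(\tau_j(\xi)),\mathcal N_p(\bar\tau)\big)=O\Big(\sqrt{\log(2|F|)/D}\Big).
\]
Since $j\ge2$, the probability of acceptance given the learner's output does not depend on $\xi$. Apply Lemma \ref{lem:replace} with $m=1$, with $L_a$ equal to this probability times $I$, and with $\delta=D^{-1/4}$. The acceptance probability changes by
\[
O\Big(T\sqrt{bT(nT+1)}\;D^{-1/4}\Big),
\]
which is negligible.

\emph{Step 3: LPN.} The states $\mathcal N_p(\bar\tau)$ and $\mathcal N_p(\tau_{j-1})$ commute with $\Pi_j$ and agree outside its range. Inside its range both are diagonal. The first gives weight $(2-p)/D$ to $\ket{u,g(u),1}$ and weight $p/D$ to $\ket{u,g(u)\oplus1,1}$. The second gives weight $1/D$ to both.

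Consider a reduction that chooses all remaining keys except $r_j$. For each copy, it prepares $\mathcal N_p(\tau_{j-1})$ and measures $\Pi_j$. If this outcome occurs, it takes a fresh challenge sample $(x,y)$, draws $w$ and $x'$ uniformly for block $j$, and substitutes the basis state
\[
\ket{(w,x,x'),\ y\oplus\langle s_{j-1},x'\rangle,\ 1}.
\]
LPN samples with secret $r_j$ and rate $p/2$ produce exactly $\mathcal N_p(\bar\tau)$. Uniform samples produce exactly $\mathcal N_p(\tau_{j-1})$. The reduction knows $s_1$ and can perform the final check. So this step also changes the acceptance probability negligibly.

After these $3(\lambda-1)$ steps, the input is $\mathcal N_p(\tau_1)$. The experiment now uses $s_1$ only through $G_{s_1}$, so we may replace $G_{s_1}$ by a random function, both in the state and in the final check. Flipping the value of this function at $u^*$ moves $\ket{\phi_1}$ by $2\gamma$. It thus changes the $T$ copies by at most $2T\gamma$ in trace distance. The learner predicts that value with probability at most $1/2+T\gamma$. For large $\lambda$, the original acceptance probability is therefore below $3/5$.
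\end{proof}

\end{document}
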